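# Lower bounds for exact multi-point inverse optimization: forward solves per member in large black-box ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles of restricted forward problems make generalized inverse integer optimization more tractable, but each gap-gradient step solves every member of the ensemble. We determine how far this cost can be reduced when the members are black boxes and an exact solution is required. Consider $n$ members and $k$ objectives with values in $\{0,\dots,M\}$. We prove that randomized methods need $\Omega(kn)$ forward solves if $M\ge 2kn^2$. Deterministic methods need $\Omega(k^2n)$ if $n\ge k$ and $\log M$ exceeds a constant multiple of $k^4\log n$. When $n$ exceeds a fixed polynomial in $k$ and $\log M$, an adaptation of Clarkson's algorithm uses at most $(k+2)n$ solves in expectation, and a new deterministic method uses $O(nk^2\log k)$. Where all these conditions hold, the optimal cost per member is therefore $\Theta(k)$ with randomization and, up to a factor $\log k$, $\Theta(k^2)$ without it.

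## 1. Introduction

Generalized inverse optimization (I​O) seeks the objective weights that make an observed decision as close to optimal as possible for a forward optimization problem (FOP). Smith and Boutilier (2024) solve the mixed-integer case by minimizing a convex *gap function*. One forward solve gives one subgradient, and occasional master problems give exact termination. Forward solves are generally the most expensive part of this approach.

In this paper, we ask how many forward solves are necessary when the FOP is replaced by an ensemble.

### 1.1. Motivating example: ensembles of coarsenings

The districting FOP is too expensive to solve repeatedly at full resolution. Smith and Boutilier therefore sample $n$ coarsenings of the map and minimize the largest of the $n$ gap functions. Their Theorem 1 recovers the true weights as $n\to\infty$, so large ensembles are of particular interest. Their Proposition 5 obtains each subgradient by solving all $n$ members.

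With $k$ objectives, at most $k$ forward solutions determine the optimal gap. Most of these solves therefore look wasteful, and one might hope for a constant number of solves per member. We show that the number per member must grow with $k$, at a rate that depends on whether the method is randomized.

### 1.2. Contributions

Solving every member at each step of the center-of-gravity method, and then rounding, gives an exact solution in $O(nk^2\log(kM))$ solves. Against this baseline, we make three contributions.

1. We prove an $\Omega(kn)$ lower bound for randomized methods when $M\ge 2kn^2$ (Theorem 1).
2. We prove an $\Omega(k^2n)$ lower bound for deterministic methods when $n\ge k$ and $\log M\ge C_0k^4\log n$ (Theorem 2). It covers every deterministic rule for choosing weights and skipping members.
3. For $n\ge(k\log 2M)^{C_0}$, we match the first bound up to a constant (Theorem 3) and the second up to a factor $\log k$ (Theorem 4). For fixed $k$, such as the three districting criteria, $O(n)$ solves thus suffice without randomization.

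All conditions hold together when $M=n^{C_0k^4}$ and $n$ is at least a sufficiently large power of $k$.

We count only forward solves, and the methods of Section 5 are not designed to be efficient in their other computations. The hard instances are general integer FOPs. We do not claim that they arise as coarsenings of one map.

## 2. Literature Review

Our work relates to three streams of literature: inverse optimization (Section 2.1), minimizing the maximum of convex functions (Section 2.2), and low-dimensional linear programming (Section 2.3).

### 2.1. Inverse optimization

Wang (2009) introduced cutting planes for inverse mixed-integer optimization, and Moghaddass and Terekhov (2020) extended them to the generalized setting. Kitaoka (2026) bounds the number of subgradient steps needed for exact consistency with observations that are optimal for some weights. These results bound iterations of particular algorithms. We instead allow any method, including one that solves different members at different weights.

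### 2.2. Minimizing the maximum of convex functions

The closest lower bound is due to Carmon et al. (2021). They show that minimizing the maximum of $n$ Lipschitz convex functions to accuracy $\epsilon$ takes $\Omega(n\epsilon^{-2/3})$ queries. Their construction needs dimension at least of order $\epsilon^{-2}$, so in dimension $k$ it gives at most about $nk^{1/3}$. We borrow their idea of hiding each link of a chain in a random function. We reach the optimal order $nk$, although only for exact or very accurate solutions.

Gladin et al. (2026) study sampling for the same problem and prove a one-dimensional lower bound that is at most linear in $n$. Woodworth and Srebro (2016) separate deterministic from randomized methods for finite *sums* in high dimension.

Our adversary is a resisting oracle in the sense of Nemirovski and Yudin (1983). The way we hide one instance inside another resembles the nested submodular functions of Chakrabarty et al. (2022).

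### 2.3. Low-dimensional linear programming

Clarkson (1995) solves linear programs with $O(k)$ passes over the constraints by sampling, and also introduced a reweighting scheme. Chan (2004) treats implicitly given constraints by randomization. Theorem 3 adapts Clarkson's sampling argument, and we claim no new idea for it.

Chazelle and Matoušek (1996) derandomize Clarkson's algorithm, but they need explicit access to a constraint system of bounded VC dimension. Black-box members provide neither. Theorem 4 instead applies $\epsilon$-nets to the sequence of *iterates*. Its rule for choosing target values follows the backtracking idea for finding the largest of $n$ numbers by threshold tests (cf. Gao et al. 1993).

## 3. Models

In this section, we describe the forward problems (Section 3.1) and the inverse problem (Section 3.2). Throughout, $k\ge2$, $n\ge4$, $M\ge1$, logarithms are binary, and $[m]=\{1,\dots,m\}$. We write $c_0$ for a sufficiently small positive absolute constant and $C_0$ for a sufficiently large integer one.

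### 3.1. The Forward Problems

Member $i\in[n]$ has a nonempty set $\mathcal B_i\subseteq\{0,\dots,M\}^k$ of attainable objective vectors. The observed decision has objective vector $\hat z\in\{0,\dots,M\}^k$. The *cuts* of member $i$ are the elements of
$$G_i=\hat z-\mathcal B_i\subseteq\Gamma:=\{-M,\dots,M\}^k .$$
Let $\mathcal A$ be the unit simplex in $\mathbb R^k$. A *forward solve* at $(i,\alpha)\in[n]\times\mathcal A$ returns a cut $g\in G_i$ that maximizes $\alpha^\top g$.

Our upper bounds allow arbitrary tie-breaking. Our lower bounds hold even when ties are broken lexicographically.

### 3.2. Inverse Optimization Model

The gap function of member $i$ is $\xi_i(\alpha)=\max_{g\in G_i}\alpha^\top g$. The multi-point inverse problem is
$$\xi^*=\min_{\alpha\in\mathcal A}\xi(\alpha),\qquad \xi=\max_{i\in[n]}\xi_i .$$
A method knows $k,n,M,\hat z$, accesses the members only through forward solves, and must return an exact minimizer.

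Smith and Boutilier also constrain the gap to be nonnegative. This makes no difference here: a minimizer of $\xi$ also minimizes $\max\{\xi,0\}$, and all our hard instances have $\xi\ge0$.

**Remark 1.** Success probability $2/3$ always requires at least $n/3$ solves. Let $\hat z=\mathbf 1$. Give every member the single cut $0$, except for one random member whose single cut is $\mathbf 1-e_j$, with $j\in\{1,2\}$ random. The unique minimizer is $e_j$. With $q\le n$ solves, a method finds it with probability at most $1/2+q/(2n)$.

## 4. Lower Bounds

In this section, we reduce from a feasibility problem (Section 4.1). We then treat randomized methods (Section 4.2) and deterministic methods (Section 4.3).

### 4.1. Systems of strict inequalities

A *system* on $\mathbb R^d$ is a tuple $F=(F_1,\dots,F_n)$ in which each $F_i$ is a maximum of finitely many integer linear forms. It is *solvable* if some $x$ has $F_i(x)<0$ for all $i$.

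A point is *generic* if its coordinates are linearly independent over $\mathbb Q$. A *probe* $(i,x)$, with $x$ generic, returns $F_i(x)$. This value determines the maximizing form, because distinct integer forms take distinct values at $x$.

**Proposition 1.** *Consider systems on $\mathbb R^d$, $d\le k-1$, whose coefficients are at most an integer $K$ in absolute value, where $2kK\le M$. A method using $q$ forward solves yields a test using $q+n$ probes. The test never accepts an unsolvable system, and it accepts a solvable one whenever the method succeeds.*

*Proof of Proposition 1.* Extend each form $g$ of $F_i$ to $\bar g=(g,0,\dots,0,-\sum_l g_l)\in\mathbb Z^k$. Let $\mathcal B_i$ consist of the vectors $kK\mathbf 1-\bar g$, and let $\hat z=2kK\mathbf 1$. Then
$$\xi_i(\alpha)=kK+F_i(x),\qquad x_l=\alpha_l-\alpha_k\quad(l\in[d]).$$
The points $x$ obtained in this way cover a neighborhood of the origin. Hence $F$ is solvable exactly when $\xi^*<kK$. Run the method, solve all members at its output $\hat\alpha$, and accept if $\xi(\hat\alpha)<kK$.

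It remains to simulate a solve at $\alpha$ by one probe. For small $\epsilon>0$, every point sufficiently close to $\alpha+(\epsilon,\epsilon^2,\dots,\epsilon^k)$ orders the finite set $\Gamma$ as $\alpha$ does, with ties broken lexicographically. Choose a generic such point and normalize it to lie in $\mathcal A$. The corresponding $x$ is generic, and a probe there identifies the required cut. ∎

Both constructions hide a smaller system behind a *password* $w\in[Q]$. For $p\in\mathbb R^3$ and $v\in[Q]$, let $\ell_v(p)=vp_1+v^2p_2+p_3$. Then
$$p(w,\delta):=(2w,-1,\delta-w^2)\quad\text{satisfies}\quad \ell_v(p(w,\delta))=\delta-(v-w)^2. \tag{1}$$

### 4.2. Randomized methods

**Theorem 1.** *Let $M\ge2kn^2$. A method that, on every instance, uses at most $q$ forward solves and returns an exact minimizer with probability at least $2/3$ has $q\ge c_0kn$.*

*Proof of Theorem 1.* Put $Q=n$, $K=n^2$ and $T=\lfloor n/4\rfloor$. Let $F'$ be a system in variables $z$ with coefficients bounded by $K$. Draw $(a,w)\in[n]^2$ uniformly and define
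$$F_i(z,p)=\max\Big\{\max_{v\ne w}\ell_v(p)+K\|z\|_1,\ \ \ell_w(p)+F'_i(z)\Big\}.$$
For $i=a$, also include the term $-\ell_w(p)$ in the maximum. The coefficients remain bounded by $K$.

*Solvability is preserved.* A solution of $F$ has $\ell_w(p)>0$, so its $z$ solves $F'$. Conversely, scale a solution $z$ of $F'$ so that $K\|z\|_1<1/2$. By (1), $(z,p(w,\delta))$ solves $F$ for small $\delta>0$.

*The first probes often reveal nothing.* Suppose $i\neq a$ and $w$ is not the maximizer of $\ell_v(p)$. Since $F_i'(z)\le K\|z\|_1$, we have
$$F_i(z,p)=\max_v\ell_v(p)+K\|z\|_1 .$$
Run a deterministic test for $T$ probes against this fixed function. It names at most $T$ members and at most $T$ maximizers. With probability at least $1/2$, the pair $(a,w)$ avoids all of them. In that event, the first $T$ true answers do not depend on $F'$.

*Recursion.* Start in one variable, either with the solvable system $F_i(z)=z$ or with the unsolvable system $F_i(z)=|z|$. Apply the construction $m$ times independently. Let $A_m(q)$ be the largest difference between the two acceptance probabilities, over deterministic tests with at most $q$ probes. Set $A_m(q)=0$ for $q\le0$.

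Once the outermost $(a,w)$ is fixed, a probe of $F$ can be answered with one probe of $F'$. In the event above, the first $T$ probes need none. Since $A_{m-1}$ is nondecreasing,
$$A_m(q)\le\tfrac12A_{m-1}(q)+\tfrac12A_{m-1}(q-T).$$
By induction, $A_m(q)\le\Pr[T\cdot\mathrm{Bin}(m,1/2)<q]$. This is at most $1/2$ for $q\le mT/2$. Averaging extends the bound to randomized tests.

Take $m=\lfloor(k-2)/3\rfloor$. Proposition 1 gives $q+n>mT/2$, and Remark 1 gives $q\ge n/3$. Together these imply the theorem. ∎

By Markov's inequality, methods that are always exact also need $\Omega(kn)$ solves in expectation.

### 4.3. Deterministic methods

Above, finding each password costs $\Omega(n)$ probes. Against a deterministic method we can raise this to $\Omega(kn)$, while still adding only a constant number of variables per password.

We split the inequality $\ell_w(p)>0$ between two members, which are chosen after the probes have been made. The next proposition keeps both halves hidden. It uses $d$ auxiliary variables, which all passwords share.

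**Proposition 2.** *Let $d\ge4$, $n\ge2d$ and $T=\lfloor d/4\rfloor n$. There are an integer $H$, with $\log H=O(d^4\log n)$, and a strategy for answering $T$ adaptive queries $(i,x)\in[n]\times\mathbb R^{d+1}$ with the following property. After the last query there exist a system $\psi$ on $\mathbb R^{d+1}$, members $a\ne b$, and vectors $c\in\mathbb Z^d$ and $\theta\in\mathbb Z^{d+1}$, with all coefficients and entries bounded by $H$, such that:*

*(i) each query $(i,x)$ was answered with $\psi_i(x)$;*

*(ii) $\psi_i(c,1)\le-1$ for all $i$, and $\theta^\top(c,1)=0$;*

*(iii) $\theta^\top x\le\psi_a(x)$ at every query to $a$, and $-\theta^\top x\le\psi_b(x)$ at every query to $b$.*

We prove Proposition 2 in EC.1.1.

**Theorem 2.** *Let $n\ge k$ and $\log M\ge C_0k^4\log n$. Every deterministic exact method uses at least $c_0k^2n$ forward solves on some instance.*

*Proof of Theorem 2.* By Remark 1, we may assume $k\ge25$. Let $d=\lfloor(k-1)/6\rfloor$, take $T$ and $H$ from Proposition 2, and put
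$$Q=T+1,\qquad L=Q^2H,\qquad \Lambda=3dLH,\qquad K=\Lambda Q^2 .$$
Let $\mathcal F_m$ be the class of systems in $(y,z)\in\mathbb R^d\times\mathbb R^{5m}$ whose coefficients are bounded by $L$ on $y$ and by $K$ on $z$. Each class contains both solvable and unsolvable systems. We show by induction that deciding solvability on $\mathcal F_m$ takes more than $mT$ probes. The case $m=0$ is immediate.

*Construction.* Let $F'\in\mathcal F_{m-1}$ and $w\in[Q]$, and let $(\psi,a,b,c,\theta)$ be as in Proposition 2. Add variables $r,t\in\mathbb R$ and $p\in\mathbb R^3$, and write
$$U=L\|y\|_1+dLH|r|+K\|z\|_1 .$$
Let $F_i$ be the maximum of the three terms
$$Q^2\psi_i(y,r)+|t|+\max_{v}\,(-\ell_v(p)), \tag{2}$$
$$\Lambda\max_{v\ne w}\ell_v(p)+U, \tag{3}$$
$$\Lambda\ell_w(p)+F'_i(y-rc,z). \tag{4}$$
Members $a$ and $b$ receive a fourth term, with the plus sign for $a$ and the minus sign for $b$:
$$\pm\big(Q^2\theta^\top(y,r)+t\big)-\ell_w(p). \tag{5}$$
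The choice of $L$ and $K$ ensures that $F\in\mathcal F_m$ and that $F'_i(y-rc,z)\le U$.

*Solvability is preserved.* At a solution of $F$, adding the two terms (5) gives $\ell_w(p)>0$. By (4), $(y-rc,z)$ then solves $F'$.

Conversely, let $(y',z')$ solve $F'$. For small $\epsilon>0$, set
$$r=1,\quad y=c+\epsilon y',\quad z=\epsilon z',\quad t=-Q^2\theta^\top(y,1),\quad p=p(w,\epsilon^2).$$
By (ii), $t=O(\epsilon)$. The four terms are then negative:

- Term (2) is at most $-Q^2+(Q-1)^2+O(\epsilon)$.
- Term (3) is at most $-\Lambda+2dLH+O(\epsilon)$.
- Term (4) equals $\Lambda\epsilon^2+\epsilon F'_i(y',z')$.
- Term (5) equals $-\epsilon^2$.

*The first $T$ probes reveal nothing.* Take a deterministic test for $\mathcal F_m$, padded with dummy probes if it stops early. Answer its first $T$ probes with the larger of (2) and $\Lambda\max_v\ell_v(p)+U$. The strategy of Proposition 2 supplies the values $\psi_i(y,r)$.

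Afterwards, fix $(\psi,a,b,c,\theta)$. Since $Q>T$, we can also fix a password $w$ that maximized $\ell_v(p)$ at none of these probes. At each of them, (3) equals $\Lambda\max_v\ell_v(p)+U$ and so dominates (4). By (iii), (2) dominates (5). The answers given are therefore the true values of $F$ for *every* $F'\in\mathcal F_{m-1}$.

Each later probe can be answered with one probe of $F'$ at the generic point $(y-rc,z)$. The rest of the test thus decides solvability on $\mathcal F_{m-1}$, which takes more than $(m-1)T$ probes. This completes the induction.

Take $m=d$, so that there are $6d\le k-1$ variables. We have $\log(2kK)=O(k^4\log n)$, so Proposition 1 applies. A method with $q$ solves must satisfy $q+n>d\lfloor d/4\rfloor n$. Remark 1 gives $n\le3q$, and the theorem follows. ∎

## 5. Solution Approaches

In this section, we show that the lower bounds are nearly attained. We set up common tools (Section 5.1), then give a randomized method (Section 5.2) and a deterministic method (Section 5.3).

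### 5.1. Rounding and trials

Let $D=(k+1)!\,M^{k+1}$. We begin with a standard rounding argument.

**Proposition 3.** *Given $\hat\alpha\in\mathcal A$ and its value $\xi(\hat\alpha)<\xi^*+D^{-2}$, an exact minimizer can be found without further solves.*

*Proof of Proposition 3.* For nonempty $G\subseteq\Gamma$, Cramer's rule shows that $\min_{\alpha\in\mathcal A}\max_{g\in G}\alpha^\top g$ is a fraction with denominator at most $D$. Take $G=\{g\in\Gamma:\hat\alpha^\top g\le\xi(\hat\alpha)\}$, which contains every $G_i$. Its value lies in $[\xi^*,\xi(\hat\alpha)]$. Distinct fractions of this kind differ by at least $D^{-2}$, so the value equals $\xi^*$. Any minimizer for $G$ therefore minimizes $\xi$. ∎

In particular, the orders in Theorems 1 and 2 also hold for methods that only guarantee error below $D^{-2}$.

To make the optimum unique, we regularize. Put
$$\mu=\frac1{2D^2},\qquad \rho=\frac{\mu}{4kM},\qquad \eta=\frac{\mu\rho^2}2,\qquad f(\alpha)=\xi(\alpha)+\mu\|\alpha\|_2^2 .$$
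Let $\alpha^\circ$ minimize $f$ on $\mathcal A$, with value $f^*\in[-M,M+1]$. We have $\xi(\alpha^\circ)\le\xi^*+\mu$, and $\xi$ is $M\sqrt k$-Lipschitz. Hence Proposition 3 applies to every point of $\mathcal A$ within distance $3\rho$ of $\alpha^\circ$.

A vector $g\in\Gamma$ *rejects* a pair $(\alpha,\tau)\in\mathcal A\times\mathbb R$ if $\alpha^\top g+\mu\|\alpha\|_2^2>\tau$. A member rejects the pair if one of its cuts does. One forward solve decides this.

**Proposition 4.** *There are at most $k$ cuts in $\bigcup_iG_i$, called key cuts, with the following property. If $\tau\le f^*+2\eta$ and no key cut rejects $(\alpha,\tau)$, then $\|\alpha-\alpha^\circ\|_2\le\rho$.*

*Proof of Proposition 4.* The convex sets $\{\alpha\in\mathcal A:\alpha^\top g+\mu\|\alpha\|_2^2<f^*\}$, for $g\in\bigcup_iG_i$, have empty intersection. By Helly's theorem in dimension $k-1$, so do at most $k$ of them. The maximum of the corresponding functions is minimized at $\alpha^\circ$, with value $f^*$. By strong convexity, it is at least $f^*+\mu\|\alpha-\alpha^\circ\|_2^2$. The claim follows from $2\eta=\mu\rho^2$. ∎

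We call a pair *good* if it satisfies the two conditions of Proposition 4.

For a fixed threshold $\tau$, we maintain a polytope $\Omega$, initially $\mathcal A$. A *trial* solves a chosen group of members at the centroid $\alpha$ of $\Omega$. It is *accepted* if no member of the group rejects $(\alpha,\tau)$. Otherwise, we take a rejecting cut $g$ and intersect $\Omega$ with
$$\{\beta:(g+2\mu\alpha)^\top(\beta-\alpha)\le0\}.$$
By convexity, every $\beta$ with $f(\beta)\le\tau$ satisfies this inequality strictly. Put
$$P=\lceil3k\ln(3M/\eta)\rceil,\qquad E=\lceil\log(4M/\eta)\rceil .$$
Both numbers are bounded by a polynomial in $k\log2M$.

**Proposition 5.** *If $P$ trials at threshold $\tau$ are rejected, then $\tau<f^*+\eta$. In particular, this cannot happen when $\tau\ge-M+2^E\eta$.*

*Proof of Proposition 5.* Suppose $\tau\ge f^*+\eta$. Since $f$ varies by at most $3M$, the polytope $\Omega$ always contains $\alpha^\circ+\frac{\eta}{3M}(\mathcal A-\alpha^\circ)$. A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume on either side (Grünbaum 1960). This gives a contradiction, because $(1-1/e)^P<(\eta/3M)^{k-1}$. The last statement follows from $-M+2^E\eta\ge3M\ge f^*+\eta$. ∎

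### 5.2. A randomized method

**Theorem 3.** *If $n\ge(k\log2M)^{C_0}$, a randomized method always returns an exact minimizer and uses at most $(k+2)n$ forward solves in expectation.*

*Proof of Theorem 3.* Keep a working set of members, initially empty. To test a threshold, perform trials until one is accepted or $P$ are rejected. Each group consists of the working set and $\lceil n^{2/3}\rceil$ fresh uniform samples.

Perform $k+1$ rounds. In each round, bisect over the thresholds $-M+j\eta$, $0\le j\le2^E$, treating $-M$ as failed. By Proposition 5, at most $E+1$ tests give an accepted pair $(\alpha,\tau)$ with $\tau<f^*+2\eta$. Solve all members at $\alpha$, and add those that reject the pair to the working set.

If the pair is not good, a key cut rejects it. A member containing that cut then joins the working set, so this cut rejects no later accepted pair. Hence one of the $k+1$ pairs is good. Apply Proposition 3 to the one with the smallest $\xi(\alpha)$.

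For large $C_0$, there are at most $n^{1/10}$ trials. A pair rejected by more than $\sqrt n$ members is accepted with probability at most $\exp(-n^{1/6})$. Unless this happens, every group has size $O(n^{2/3})$. The trials therefore cost at most $n$ solves in expectation, and the full passes cost $(k+1)n$. ∎

### 5.3. A deterministic method

The deterministic method makes $N$ *moves*. In move $u$, it chooses a group and repeats trials with that group until one is accepted. It records the accepted pair $(\alpha_u,\tau_u)$. We will arrange that most recorded pairs are good. The first step is to keep their thresholds low.

**Proposition 6.** *For any adaptive choice of groups, the thresholds can be chosen so that $N$ moves take $O(N+EP)$ trials and at most $2EP$ moves have $\tau_u>f^*+2\eta$.*

*Proof of Proposition 6.* Start with $\lambda=-M$ and $j=0$. A *phase* resets $\Omega$ and uses the threshold $\tau=\lambda+2^j\eta$. It ends at the first of two events:

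- It *succeeds* at its $P$th accepted trial. We then set $j\leftarrow\max\{j-1,0\}$.
- It *fails* at its $P$th rejected trial. We then set $\lambda\leftarrow\tau$ and $j\leftarrow j+1$.

By Proposition 5, we always have $\lambda<f^*+\eta$ and $j\le E$. There are at most $N/P$ successes, and hence at most $N/P+E$ failures. Each phase has at most $2P$ trials, which gives the first claim.

Call a phase high if $\tau>f^*+2\eta$. A high phase has $j\ge1$ and cannot fail. After it succeeds, returning to exponent $j$ requires a failure at exponent $j-1$, which raises $\lambda$ by $2^{j-1}\eta$. Two such returns would raise $\lambda$ to at least the threshold of that high phase, which is impossible. So each exponent has at most two high phases, and each phase contains at most $P$ recorded pairs. ∎

It remains to choose small groups so that no cut of any member rejects many recorded pairs. Put
$$h=\lceil\log(EP)\rceil,\qquad N=8k\,2^h,\qquad n_l=\lceil n4^{-l}\rceil\quad(0\le l\le h).$$
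A *schedule* is a subset of $[N]$. A schedule of level $l<h$ *fails* for a sequence of $N$ pairs if there are $g\in\Gamma$ and an interval $I\subseteq[N]$ such that $g$ rejects at least $2^{h-l}$ pairs indexed by $I$, but none whose index lies in both $I$ and the schedule.

**Proposition 7.** *If $n\ge(k\log2M)^{C_0}$, there is a list of $n_l$ schedules for each level $l<h$, depending only on $k,n,M$, such that:*

*(i) for every sequence of $N$ pairs and every $l<h$, fewer than $n_l/4$ schedules of level $l$ fail;*

*(ii) every $u\in[N]$ lies in $O(nk^2\log k/N)$ schedules in total.*

We prove Proposition 7 in EC.1.2. Part (i) holds for all sequences at once, so it also covers sequences that depend on the schedules.

**Theorem 4.** *If $n\ge(k\log2M)^{C_0}$, a deterministic method returns an exact minimizer using $O(nk^2\log k)$ forward solves.*

*Proof of Theorem 4.* Every member has a level, and initially holds its own schedule of level 0. The group for move $u$ consists of the members whose current schedule contains $u$, together with all members of level $h$.

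After each move, examine every member of level $l<h$ and the pairs recorded since it received its schedule. Promote the member if some $g\in\Gamma$ rejects at least $2^{h-l}$ of those pairs, but none of those in which the member took part. This check needs no forward solve. A promoted member moves to level $l+1$ and, if $l+1<h$, receives an unused schedule of that level.

*Cost.* A promotion shows that the old schedule fails for every completion of the current sequence. By Proposition 7(i), fewer than $n_l/4\le n_{l+1}$ members ever leave level $l$. So schedules never run out, and level $h$ contains at most $n_h=O(kn/N)$ members. By Proposition 7(ii), every group has size $O(nk^2\log k/N)$. By Proposition 6, there are $O(N)$ trials.

*Correctness.* Fix a cut $g\in G_i$. It rejects no recorded pair in which member $i$ took part. While $i$ is at level $l<h$, the cut can therefore reject at most $2^{h-l}$ recorded pairs, since reaching that number triggers a promotion. While $i$ is at level $h$, it rejects none. In total, $g$ rejects fewer than $2^{h+1}=N/(4k)$ recorded pairs.

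The key cuts thus reject fewer than $N/4$ pairs together. At most $2EP\le N/8$ pairs have a high threshold. Hence more than half of the pairs are good, and their points lie within $\rho$ of $\alpha^\circ$.

Choose a recorded point $\hat\alpha$ that has more than half of the recorded points within distance $2\rho$. Any good point qualifies, so one exists. It lies within $2\rho$ of a good point, and hence within $3\rho$ of $\alpha^\circ$. Solve all members at $\hat\alpha$ and apply Proposition 3. ∎

## 6. Conclusion

For large black-box ensembles, the number of forward solves per member need not grow with the range of the objective values. When that range is large, it must grow with the number of objectives: linearly for randomized methods and quadratically for deterministic ones. Random choice of the members to solve therefore gives a saving that no deterministic screening rule can match.

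Two questions remain open. The first is whether the factor $\log k$ between Theorems 2 and 4 can be removed. The second is whether the shared structure of coarsenings of one map permits fewer solves.

# Electronic Companion

## EC.1. Proofs

### EC.1.1. Proof of Proposition 2

Divide the queries into consecutive *periods* of $\lfloor n/(2d)\rfloor$ queries, the last possibly shorter. There are $R\le d^2$ periods. Put
$$\beta=5dT^d,\qquad s_j=\beta^{R+1-j}\ \ (1\le j\le R+1),\qquad s=s_1,$$
$$W=ds+1,\qquad J=(T+3)W,\qquad H=T+2WJ(2s+1)^{d+1}.$$
Then $\log H=O(d^4\log n)$.

The strategy builds nested cubes $\Omega_j=c_j+[-s_j,s_j]^d$ with integer centers, starting from $c_1=0$. The final center is $c=c_{R+1}$. Note that $\|(\omega,1)\|_1\le W$ for all $\omega\in\Omega_1$.

For $S\subseteq\Omega_1$ and $0\le\nu\le T$, define
$$\Theta_\nu(S)=\big\{g\in\mathbb R^{d+1}:\ \|g\|_\infty\le H-\nu,\ \ g^\top(\omega,1)\le-(\nu+1)W\ \text{ for all }\omega\in S\big\}.$$
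This set contains $(0,\dots,0,-(\nu+1)W)$, and it shrinks as $\nu$ or $S$ grows.

**Answering a query.** Member $i$ has a set $C_i$ of integer forms, initially $\{(0,\dots,0,-1)\}$. It also has a set $S_i$ of points called *witnesses*, initially empty. Suppose its $\nu$th query $x$ arrives in period $j$.

1. Let $\bar g$ maximize $g^\top x$ over $\Theta_\nu(S_i\cup\Omega_j)$.
2. Choose $\omega\in\Omega_j$ such that $\bar g$ is still a maximizer over $\Theta_\nu(S_i\cup\{\omega\})$, and add $\omega$ to $S_i$.
3. Round each coordinate of $\bar g$ up where $x$ is nonnegative and down elsewhere. Add the resulting vector $g_\nu$ to $C_i$.
4. Answer $\max_{g\in C_i}g^\top x$.

The point in step 2 exists by linear programming duality. Only the vertices of $\Omega_j$ impose constraints, and these have a common right-hand side. Average the vertices using their optimal multipliers as weights, or take any point of $\Omega_j$ if all these multipliers vanish. The aggregated dual solution proves the same optimal value.

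Write $S_i^\nu$ for the witness set after this query. Steps 2 and 3 give
$$g^\top x\le g_\nu^\top x\le\text{the answer},\qquad\text{for all }g\in\Theta_\nu(S_i^\nu). \tag{6}$$
Rounding changes each coordinate by at most 1, so
$$g_\nu\in\Theta_{\nu-1}(S_i^{\nu-1}\cup\Omega_j). \tag{7}$$

Let $\psi_i$ be the maximum over the final set $C_i$. By (6) and (7), no newly added form exceeds an earlier answer at the corresponding query. This proves (i). Since $c$ lies in every $\Omega_j$, (7) also gives $\psi_i(c,1)\le-1$.

**Choosing the next cube.** At the end of period $j$, consider each nonempty set $S$ of at most $d$ witnesses created so far, by any members. There are at most $T^d$ such sets. For each, choose an affine function $\phi_S$ that vanishes on $S$ and whose linear part has $\ell_1$-norm 1.

Draw $c_{j+1}$ uniformly from the integer points within $\ell_\infty$-distance $s_j-s_{j+1}$ of $c_j$. Some coefficient of $\phi_S$ has absolute value at least $1/d$. Conditioning on the other coordinates gives
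$$\Pr\big[\,|\phi_S(c_{j+1})|<2s_{j+1}\big]\le \frac{4ds_{j+1}}{s_j}=\frac{4}{5T^d}.$$
We can therefore fix a center for which none of these events occurs. After changing signs if necessary, every $\phi_S$ is at least 1 on $\Omega_{j+1}$. Also $|\phi_S|\le2s$ on $\Omega_1$. For the empty set, put $\phi_\varnothing\equiv1$.

**Choosing two members.** Since $T\le dn/4$, more than $n/2$ members received at most $d/2$ queries. Let $a$ be one of them. The periods in which $a$ was queried contain at most $n/4$ queries in total. Hence there is another such member $b$ that was never queried in the same period as $a$. Together, $a$ and $b$ received at most $d$ queries and have at most $d$ witnesses.

**Separating their witnesses.** We construct an affine function $\chi$ with
$$\chi\le-1\ \text{on }S_a,\qquad \chi\ge1\ \text{on }S_b,\qquad \chi(c)=0 .$$
Write $\|\chi\|=\max_{\Omega_1}|\chi|$ and start from $\chi=0$. Go through the periods in which $a$ or $b$ was queried, in increasing order.

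In period $j$, let $S$ be the set of their witnesses from earlier periods. Take the function $\phi_S$ that is at least 1 on $\Omega_j$. Subtract $(\|\chi\|+1)\phi_S$ from $\chi$ if the period contains queries to $a$, and add it if the period contains queries to $b$. This gives the required inequality on all of $\Omega_j$ and leaves the values at earlier witnesses unchanged.

Finally, add a multiple of the function $\phi_{S_a\cup S_b}$ chosen after period $R$, so that $\chi(c)=0$. Its coefficient has absolute value at most $\|\chi\|$. There are at most $d+1$ steps, and each multiplies $\|\chi\|+1$ by at most $2s+1$. Hence $\chi(y)=u^\top(y-c)$ with $\|u\|_\infty\le(2s+1)^{d+1}$.

Round $Ju$ to an integer vector $u'$ and set $\theta=(u',-u'^\top c)$. Then $\theta^\top(c,1)=0$, which completes (ii), and $\|\theta\|_\infty\le H-T$. For $\omega\in\Omega_1$,
$$|\theta^\top(\omega,1)-J\chi(\omega)|\le\|\omega-c\|_1\le2W .$$
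Therefore $\theta\in\Theta_T(S_a)$ and $-\theta\in\Theta_T(S_b)$. Now (6) gives (iii). ∎

### EC.1.2. Proof of Proposition 7

We use three standard facts.

- *Sauer's lemma.* A set system of VC dimension at most $\delta$ has at most $\sum_{i\le\delta}\binom mi\le(m+1)^\delta$ traces on $m$ points.
- *The $\epsilon$-net theorem* (Haussler and Welzl 1987, Blumer et al. 1989). For such a system on a finite set and $\epsilon\le1/2$, a sample of $O((\delta/\epsilon)\log(1/\epsilon))$ independent uniform points meets every set of density at least $\epsilon$, with probability at least $23/24$.
- *Chernoff's bound.* A sum of independent indicators with mean at most $x/6$ reaches $x$ with probability at most $2^{-x}$.

Fix a sequence of $N$ pairs. For $g\in\Gamma$ and an interval $I$, consider the set of $u\in I$ such that $g$ rejects pair $u$. Rejection is a homogeneous halfspace condition on the vector $(\alpha_u,\mu\|\alpha_u\|_2^2-\tau_u)\in\mathbb R^{k+1}$. On $m\ge k+1$ indices, these sets therefore have at most $m^2(em/(k+1))^{k+1}$ traces. Their VC dimension is thus $O(k)$.

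Form each schedule of level $l$ independently from $t_l$ uniform samples of $[N]$. The $\epsilon$-net theorem with $\epsilon=2^{h-l}/N=1/(8k2^l)$ shows that
$$t_l=O\big(k^22^l(l+\log k)\big)$$
suffices for each schedule to fail with probability at most $1/24$. By Chernoff's bound, at least $n_l/4$ schedules of level $l$ fail with probability at most $2^{-n_l/4}\le2^{-n/(4N^2)}$.

Failure depends only on which vectors of $\Gamma$ reject each pair. The vectors that reject a given pair are the intersection of $\Gamma$ with a halfspace of $\mathbb R^k$. By Sauer's lemma, there are at most $(|\Gamma|+1)^{k+1}$ possibilities per pair. Hence (i) is violated with probability at most
$$h\,(|\Gamma|+1)^{(k+1)N}\,2^{-n/(4N^2)} .$$
Both $N$ and $\log|\Gamma|$ are bounded by a polynomial in $k\log2M$, so this is below $1/2$ for large $C_0$.

For (ii), put $Z=\sum_{l<h}n_lt_l$. Since $n\ge4^h$, we have $n_l\le2n4^{-l}$, and so $n\le Z=O(nk^2\log k)$. The number of schedules containing a fixed $u$ is a sum of independent indicators with mean at most $Z/N$. It reaches $6Z/N$ for some $u$ with probability at most $N2^{-6n/N}<1/2$.

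Some choice of schedules therefore satisfies both (i) and (ii). ∎
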